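# The polynomial-time approximability of Γ-robust two-stage project scheduling

Claude

*Autonomous unpublished manuscript*

*Keywords:* Robust project scheduling; Budgeted uncertainty; Two-stage robust optimization; Approximation algorithms; Extended formulations

## Abstract

We study how well a baseline schedule can be computed for a project with $n$ tasks if up to $\Gamma$ tasks are delayed and deviations from the baseline are penalized. A linear program of polynomial size yields a baseline whose worst-case cost is within a factor $O(\log 2\Gamma)$, and hence $O(\log n)$, of the optimum.

We show that the exponent of this logarithm is optimal. Under the Satisfiability Hypothesis, no polynomial-time algorithm achieves ratio $(\log n)^{1-\varepsilon}$. Under the same hypothesis, the best exponent of $\log n$ achievable in time $n^{O((\log n)^\beta)}$ is exactly $1-\beta$, for every $\beta\in[0,1/2]$. Without any hypothesis, no polynomial-size linear program whose constraints are independent of the baseline costs approximates the optimal value within $(\log n)^{1-\varepsilon}$.

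## 1. Introduction

A project planner usually has to announce finish times before the task durations are known. Late announcements are expensive, and so are announcements that must be revised. Koster et al. (2024) capture this conflict in the $\Gamma$-robust two-stage project scheduling problem. The planner fixes a baseline, an adversary delays at most $\Gamma$ tasks, and the planner repairs the schedule at linear earliness and tardiness costs.

Koster et al. prove that evaluating a given baseline is strongly NP-hard. They develop an exact method with exponential worst-case running time, a compact linear program based on McCormick envelopes, and further heuristics without approximation guarantees. This leaves open how good a baseline an efficient algorithm can guarantee, and how accurate a compact formulation can be. We determine the exponent of $\log n$ in the answer to both questions.

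Our first contribution is an algorithm for arbitrary networks and arbitrary nonnegative costs. For every integer $k\ge1$, a linear program of size $n^{O(k)}$ gives ratio $O(k+(\log\Gamma)/k)$ (Theorem 1). In particular, the polynomial-time guarantee does not depend on the size of the project.

Our main contribution is a matching lower bound (Theorem 2). It assumes the Satisfiability Hypothesis, which states that 3-SAT with $s$ clauses cannot be solved in time $2^{O(s^{1-\delta})}$ for any $\delta>0$. The two theorems give the following picture for every $\varepsilon>0$.

| Running time | Achievable ratio | Ratio excluded under the hypothesis |
|---|---|---|
| polynomial | $O(\log n)$ | $(\log n)^{1-\varepsilon}$ |
| $n^{O((\log n)^\beta)}$, $0\le\beta\le\frac12$ | $O((\log n)^{1-\beta})$ | $(\log n)^{1-\beta-\varepsilon}$ |

Thus, under the hypothesis, the problem is strictly harder to approximate in polynomial than in quasi-polynomial time, and every intermediate exponent has its own price in running time.

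Our third contribution is unconditional (Theorem 3). Consider linear programs in which the baseline costs occur only in the objective, such as the McCormick program or those obtained from affine decision rules. Such a program needs superpolynomial size to approximate the optimal value within $(\log n)^{1-\varepsilon}$.

Section 2 reviews earlier work, and Section 3 defines the problem. The algorithm is developed in Section 4 and the lower bounds in Section 5. Section 6 lists the remaining questions.

## 2. Literature review

The model of Koster et al. (2024) combines the stochastic model of Zhu et al. (2007) with the uncertainty set of Bertsimas and Sim (2004). If only the makespan matters, the worst case can be found by dynamic programming (Bruni et al., 2017) and has a compact formulation (Bold and Goerigk, 2021). Wu et al. (2026) study worst-case makespans under correlated delays and name tardiness objectives as a further direction.

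For two-stage covering problems under budgeted uncertainty, the ratio $O(\log n/\log\log n)$ of El Housni and Goyal (2021) matches the lower bound of Feige et al. (2007). That guarantee needs a nonnegative recourse matrix, which excludes precedence constraints. El Housni and Goyal ask for guarantees when the matrix has negative entries. From El Housni et al. (2021) we take the plan of rounding a linear model of the adversary and then scaling the first-stage solution. The rounding is that of Garg et al. (2000). Linear programs indexed by sequences are familiar from Directed Steiner Tree, see Grandoni et al. (2019). Our algorithm additionally needs the flow decomposition in Lemma 2.

The closest work to our lower bounds is that of Hajiaghayi and Yun (2026) on Directed Steiner Tree. See also Belgi and Nutov (2026) and the concurrent papers cited there. Hajiaghayi and Yun prove trade-offs between time and ratio, as well as lower bounds on formulations. We use their staged graph, whose vertices remember only short encodings of earlier choices, and their use of the private information retrieval scheme of Dvir and Gopi (2016) for these encodings. Geometrically decreasing stage prices go back to Halperin and Krauthgamer (2003).

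These results do not imply ours. A Steiner terminal is served only if all stages on a path are bought. A project milestone is late even if many stages on the path run on time. We therefore have to exclude paths that collect delay at *any* $T$ out of $H$ stages, where $T$ is much smaller than $H$. For this we give the stages overlapping sets of clauses, in the spirit of the dispersers of Chalermsook et al. (2017). We also fix the claims tested by a milestone separately in each of several copies of the network.

## 3. The Γ-robust two-stage problem

Let $G=(V,A)$ be an acyclic digraph on $n$ tasks, all reachable from a dummy source $v_0$. Task $v$ has nominal duration $t_v$, maximum delay $u_v$, baseline cost $c_v$, tardiness cost $d_v^+$ and earliness cost $d_v^-$. All data are nonnegative rationals. For an integer $1\le\Gamma\le n$, the scenarios form the set
$$\mathcal U_\Gamma=\Big\{\xi\in[0,1]^V:\sum_v\xi_v\le\Gamma\Big\}.$$

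A *baseline* is a vector $F\ge0$ with $F_{v_0}=0$. Its repair cost in scenario $\xi$ is
$$
\begin{aligned}
f(\xi,F)=\min_C\ &\sum_{v\in V}d_v^+(C_v-F_v)^++d_v^-(F_v-C_v)^+\\
\text{s.t. }&C_{v_0}=0,\qquad C_w\ge C_v+t_w+u_w\xi_w\quad\forall (v,w)\in A .
\end{aligned}
$$
The second stage problem and the complete problem are
$$Q(F)=\max_{\xi\in\mathcal U_\Gamma}f(\xi,F),\qquad \mathrm{OPT}(c)=\min_F\ c^TF+Q(F).$$
A baseline has *ratio* $\rho$ if $c^TF+Q(F)\le\rho\,\mathrm{OPT}(c)$. Logarithms are binary, and running times suppress a polynomial factor in the encoding length.

Fix all data except $c$. A *linear formulation of ratio $\rho\ge1$* is a polyhedron $K$ in the variables $F$, a scalar $\Omega$ and any auxiliary variables, such that
$$\mathrm{OPT}(c)\le\min_K\,(c^TF+\Omega)\le\rho\,\mathrm{OPT}(c)\qquad\forall c\ge0. \tag{1}$$
Its *size* is the number of its inequalities. The polyhedron may depend in any way on $G,t,u,d^+,d^-$ and $\Gamma$. A relaxation with value between $\mathrm{OPT}(c)/\rho$ and $\mathrm{OPT}(c)$ satisfies (1) after scaling by $\rho$.

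## 4. An approximation algorithm

**Theorem 1.** *For every integer $k\ge1$, a baseline of ratio $O(k+(\log\Gamma)/k)$ can be computed deterministically in time $n^{O(k)}$. There is also a linear formulation with this ratio and size $n^{O(k)}$.*

We construct a linear program that is, up to a constant, no stronger than the adversary. At the same time it is at least as strong as an adversary whose delays are scaled down.

### 4.1. The second stage as a flow problem

We first move the durations to the arcs. Replace each task $w\ne v_0$ by an arc $(w',w)$ with data $t_w,u_w$. Replace each precedence arc $(v,w)$ by an arc $(v,w')$ with $t=u=0$. The new nodes have $d^+=d^-=F=0$. Set $d^+_{v_0}=0$ and $d^-_{v_0}=\sum_vd_v^+$. All of Section 4 refers to this network.

Let $X$ be the polytope of arc flows $x\ge0$ whose net inflow at every node $v$ lies in $[-d_v^-,d_v^+]$. By linear programming duality, as in Koster et al. (2024, Theorem 2),
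$$f(\xi,F)=\max_{x\in X}\sum_{a=(v,w)}(F_v-F_w+t_a+u_a\xi_a)\,x_a. \tag{2}$$
For $\alpha\ge1$, put $Q_\alpha(F)=\max_{\xi\in\mathcal U_\Gamma}f(\xi/\alpha,F)$. By convexity, this maximum is attained at the indicator vector of a set of at most $\Gamma$ arcs. Since $t\ge0$, (2) gives
$$Q(\alpha F)\le\alpha\,Q_\alpha(F). \tag{3}$$

### 4.2. A linear model of the adversary

Write $v\prec w$ if $w\neq v$ is reachable from $v$. For an arc set $D$, let $L_D(v,w)$ be the length of a longest $v$–$w$ path, where an arc has length $t_a+u_a/8$ if it lies in $D$ and length $t_a$ otherwise.

A *segment* is a triple $(p,q,\gamma)$ with $p\prec q$ and $\gamma\in\{0,\dots,\Gamma\}$. Its *delay set* is a fixed set $D$ of at most $\gamma$ arcs that maximizes $L_D(p,q)$. It is computed by the dynamic program for the single-stage problem (Bruni et al., 2017).

The sequences of at most $k$ segments form a tree whose root is the empty sequence. We write $\sigma\succeq\tau$ if $\tau$ is a prefix of $\sigma$, possibly $\sigma$ itself. Let $D(\sigma)$ be the union of the delay sets in $\sigma$. Let $\gamma(\sigma)$ be the third entry of its last segment, with $\gamma(\emptyset)=0$. Using variables $z_\sigma\ge0$ and $y_{\sigma vw}\ge0$ for $v\prec w$, define
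$$
\begin{aligned}
\Phi_k(F)=\max\ &\sum_{\sigma}\sum_{v\prec w}\big(F_v-F_w+L_{D(\sigma)}(v,w)\big)\,y_{\sigma vw}\\
\text{s.t. }&z_\emptyset=1,\qquad z_\sigma\le z_\tau&&\forall\sigma\succeq\tau\\
&\textstyle\sum_{\sigma\succeq\tau}\sum_wy_{\sigma vw}\le d_v^-z_\tau&&\forall\tau,v\\
&\textstyle\sum_{\sigma\succeq\tau}\sum_vy_{\sigma vw}\le d_w^+z_\tau&&\forall\tau,w\\
&\textstyle\sum_{\sigma\succeq\tau}\gamma(\sigma)z_\sigma\le(\Gamma/k)\,z_\tau&&\forall\tau .
\end{aligned}\tag{4}
$$
This program is feasible and bounded, and it has size $n^{O(k)}$.

**Lemma 1.** *$\Phi_k(F)\le32\,Q(F)$ for every baseline $F$.*

**Proof.** Take an optimal solution in which $y$ vanishes wherever its objective coefficient is not positive. Keep the root, and keep each child $\sigma$ of a kept sequence $\tau$ independently with probability $z_\sigma/z_\tau$. Then $\sigma$ is kept with probability $z_\sigma$. Perform $k$ independent runs.

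We consider three kinds of *load*, each summed over all runs and all sequences $\sigma$ kept in the run:

- the outgoing load of $v$ sums $\sum_wy_{\sigma vw}/z_\sigma$;
- the incoming load of $w$ sums $\sum_vy_{\sigma vw}/z_\sigma$;
- the budget load sums $\gamma(\sigma)$.

In each case the summand has the form $b_\sigma/z_\sigma$ with $\sum_{\sigma\succeq\tau}b_\sigma\le\kappa z_\tau$ for all $\tau$. Here $\kappa$ is $d_v^-$, $d_w^+$ or $\Gamma/k$, respectively.

Condition on $\sigma$ being kept in run $i$. A sequence $\sigma'$ whose longest common prefix with $\sigma$ is $\tau$ is then kept in this run with probability $z_{\sigma'}/z_\tau$. Since $\sigma$ has at most $k+1$ prefixes, run $i$ contributes at most $(k+1)\kappa$ to the expected load. The other runs contribute at most $(k-1)\kappa$ together.

Call a tuple $(i,\sigma,v,w)$ with $y_{\sigma vw}>0$ *successful* if $\sigma$ is kept in run $i$ and if the outgoing load of $v$, the incoming load of $w$ and the budget load are each at most $8k\kappa$. By Markov's inequality, this has probability at least $z_\sigma/4$.

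Suppose some tuple is successful. Then the union $S$ of the sets $D(\sigma)$ over all kept sequences has at most $8\Gamma$ arcs, so $\xi=\mathbf 1_S/8$ is a scenario. For each successful tuple, send $y_{\sigma vw}/(8kz_\sigma)$ units along a path attaining $L_{D(\sigma)}(v,w)$. The load bounds show that the resulting flow lies in $X$. Hence (2) gives
$$Q(F)\ge\sum_{\text{successful}}\frac{y_{\sigma vw}}{8kz_\sigma}\big(F_v-F_w+L_{D(\sigma)}(v,w)\big).$$
This also holds if no tuple is successful. The expectation of the right-hand side is at least $\Phi_k(F)/32$. ∎

### 4.3. Decomposing a worst-case flow

For the converse direction, we organize the delays met by an optimal flow in a forest. Let $h=\lceil\log\Gamma\rceil+2$.

**Lemma 2.** *Let $x$ be a vertex of $X$ and $S$ a set of at most $\Gamma$ arcs. There exist*

- *a decomposition of $x$ into paths $P$ with weights $\lambda_P$, each leading from a node with net outflow to a node with net inflow,*
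- *a rooted forest whose nodes are arc-disjoint directed paths, called stretches, and*
- *for each $P$, a set $\mathcal C(P)$ of stretches contained in $P$,*

*such that the stretches in each $\mathcal C(P)$ lie on one root path of the forest, their depths differ by less than $h$, and*
$$\sum_P\lambda_P\sum_{\pi\in\mathcal C(P)}u(\pi\cap S)\ \ge\ \frac1{32}\sum_{a\in S}u_ax_a. \tag{5}$$

**Proof.** *Paths.* Let $m_v$ be the maximum of the inflow and the outflow at $v$. Let flow that arrives at or originates in $v$ continue on the outgoing arc $a$ with probability $x_a/m_v$, and stop with the remaining probability. This decomposes $x$, and a path $P$ from $v$ to $w$ receives the weight
$$\lambda_P=(\text{net outflow of }v)\,(\text{net inflow of }w)\prod_{\text{arcs }a\text{ of }P}x_a\Big/\prod_{\text{nodes }p\text{ of }P}m_p .$$
The formula is invariant under reversing all arcs. Given that a path uses a particular arc, its parts before and after that arc are independent.

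The support of $x$ contains no undirected cycle, since $x$ could be perturbed along such a cycle in both directions. Root each tree of the support. Every directed path consists of upward arcs followed by downward arcs. By the symmetry just noted, we may assume that the downward arcs contribute at least half of $\sum_{a\in S}u_ax_a$.

From now on we consider only downward arcs. Each has at most one downward arc entering its tail, which we call its *predecessor*. The terms "above" and "below" refer to this relation.

*Regions.* Let $x(e,a)$ be the weight of the paths containing both $e$ and $a$. Working from the top, call $a$ a *hub* if it has no predecessor, or if $x(e,a)\le x_a/2$ for the nearest hub $e$ strictly above it. The *region* of a hub $e$ consists of $e$ and all non-hubs whose nearest hub above is $e$. Thus $x(e,a)\ge x_a/2$ throughout this region.

Assign each path to the first hub that it contains, if there is one. For $a$ in the region of $e$, let $x'_a$ be the weight of the paths that contain $a$ and are assigned to $e$.

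A path through $e$ is assigned to $e$ unless it contains the nearest hub strictly above $e$. By the definition of a hub, the latter paths carry at most half of $x_e$. Independence at $e$ now gives
$$x'_a\ge x(e,a)/2\ge x_a/4 .$$
Moreover, $x'_a$ is at least the sum of $x'$ over the successors of $a$ in its region.

*Stretches.* Each hub starts a root stretch. A stretch $\pi$ starting at arc $b$ has *weight* $\omega(\pi)=x'_b$. It consists of $b$ and all arcs $a$ below $b$ in the same region with $x'_a>x'_b/2$. By the last observation, these arcs form a directed path. Every arc of the region that lies outside $\pi$ and has its predecessor in $\pi$ starts a child of $\pi$. A child has at most half the weight of its parent.

Call a stretch *marked* if it meets $S$. There are at most $\Gamma$ marked stretches. If $P$ is assigned to $e$, the stretches that it meets in the region of $e$ form a root path. Let $\mathcal C(P)$ consist of the marked stretches $\pi\subseteq P$ on this root path that have no marked stretch $h$ or more steps further down on it. For unassigned paths, let $\mathcal C(P)=\emptyset$. The depth condition holds by construction.

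Fix a marked stretch $\pi$ in the region of $e$. The paths assigned to $e$ that contain all of $\pi$ have weight more than $\omega(\pi)/2$. Those that meet a marked descendant $h$ or more steps below $\pi$ have weight at most $\Gamma2^{-h}\omega(\pi)\le\omega(\pi)/4$. So the paths with $\pi\in\mathcal C(P)$ have weight at least $\omega(\pi)/4$, which is at least $x_a/16$ for every $a\in\pi$. Summing over the downward arcs in $S$ proves (5). ∎

**Lemma 3.** *Let $k\le h$, $J=\lceil2h/k\rceil+2k$ and $\alpha=256J$. Then $Q_\alpha(F)\le\max\{\Phi_1(F),\Phi_k(F)\}$.*

**Proof.** Let an arc set $S$ and a vertex $x$ attain $Q_\alpha(F)$, and apply Lemma 2. The *level* of a stretch is its depth modulo $2h$. The *size* of a level is the number of arcs of $S$ in its stretches.

Cut the levels $0,\dots,2h-1$ into $\lceil2h/k\rceil$ intervals of at most $k$ levels. Then, for $j=1,\dots,k-1$, make the first level at which the cumulative size exceeds $j\Gamma/k$, if there is one, an interval of its own. This gives at most $J$ intervals. Each is a single level or has total size at most $\Gamma/k$.

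Choose an interval $I$ whose stretches contribute at least a $1/J$ fraction of the left-hand side of (5). Put $k'=1$ if $I$ is a single level, and $k'=k$ otherwise. We construct a solution of (4) with parameter $k'$.

The stretches with level in $I$ induce a subforest whose root paths have at most $k'$ nodes. Represent a stretch $\pi$ from $p$ to $q$ by the segment $(p,q,|\pi\cap S|)$. Let $\sigma(\pi)$ be the sequence representing the root path of $\pi$ in the subforest. Set $z=1$ on these sequences and on $\emptyset$, and $z=0$ elsewhere. The budget constraints hold because $I$ has size at most $\Gamma/k'$.

Consider a path $P$ from $v$ to $w$, and let $\mathcal C_I(P)$ be the set of stretches in $\mathcal C(P)$ with level in $I$. Their depths differ by less than $h$, and $I$ omits at least $h$ consecutive residues modulo $2h$. They therefore all lie on the root path, in the subforest, of the deepest one, say $\pi$. Put $\sigma=\sigma(\pi)$, or $\sigma=\emptyset$ if $\mathcal C_I(P)$ is empty, and add $\lambda_P$ to $y_{\sigma vw}$. The remaining constraints hold because $x\in X$.

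Replacing each stretch in $\mathcal C_I(P)$ by an optimal path for its segment shows that
$$L_{D(\sigma)}(v,w)\ge t(P)+\frac18\sum_{\pi\in\mathcal C_I(P)}u(\pi\cap S).$$
By (5) and the choice of $I$, the objective value is at least
$$\sum_{a=(v,w)}(F_v-F_w+t_a)x_a+\frac1{256J}\sum_{a\in S}u_ax_a=Q_\alpha(F).\qquad∎$$

### 4.4. The complete algorithm

**Algorithm 1.** Approximation algorithm for the two-stage problem

**Input:** An instance and an integer $1\le k\le h$.
**Output:** A baseline schedule.

1. Compute the delay sets of all segments.
2. Dualize (4) for the parameters $1$ and $k$. This expresses $\Omega\ge\Phi_1(F)$ and $\Omega\ge\Phi_k(F)$ by linear constraints in $F$, $\Omega$ and the dual variables.
3. Minimize $c^TF+\Omega$ over baselines $F$ subject to these constraints. Let $(F^*,\Omega^*)$ be optimal.
4. Return $\alpha F^*$, with $\alpha$ as in Lemma 3.

**Proof of Theorem 1.** We may assume $k\le h$, since otherwise we can use $h$ in place of $k$. By (3), Lemma 3 and Lemma 1,
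$$\mathrm{OPT}(c)\le c^T(\alpha F^*)+Q(\alpha F^*)\le\alpha\,(c^TF^*+\Omega^*)\le32\alpha\,\mathrm{OPT}(c).$$
Here $\alpha=O(k+(\log\Gamma)/k)$. The program in step 3 has size $n^{O(k)}$, and its constraints do not involve $c$. Its feasible region, scaled by $\alpha$, satisfies (1). ∎

## 5. Lower bounds

Both lower bounds use the same construction, a network with $H$ stages. The adversary can delay a milestone by $H$ if its choices at all stages fit together. Otherwise it can rarely achieve more than a much smaller delay $T$. Notation introduced in Section 4 is not used again.

### 5.1. Short encodings

A *claim* about a string $x\in\{0,1\}^N$ is a pair $(j,y)$ with $y\in\{0,1\}$, asserting that $x_j=y$. The next lemma is a version of the scheme of Dvir and Gopi (2016), used as in Hajiaghayi and Yun (2026).

**Lemma 4.** *For every $N$ there are $\Delta=N^{o(1)}$, a set of $2^{O(\Delta)}$ letters, a set of $2^{O(\Delta)}$ seeds and an integer $p$ with the following properties. Each $x\in\{0,1\}^N$ is associated with exactly $p$ letters, called the letters of $x$. Each pair of a claim and a seed accepts certain letters. For a fixed claim and a uniformly random seed:*

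1. *every fixed letter is accepted with probability exactly $1/p$;*
2. *if the claim is true for $x$, some letter of $x$ is always accepted;*
3. *if the claim is false for $x$, some letter of $x$ is accepted with probability $3/4$.*

*All these relations can be evaluated in time polynomial in $N$.*

**Proof.** Grolmusz (2000) explicitly constructs vectors $a_j,b_j\in\mathbb Z_6^\Delta$ for $j\le N$, with $\Delta=\exp(O(\sqrt{\log N\log\log N}))$, such that $\langle a_j,b_j\rangle=0$ and $\langle a_i,b_j\rangle\in\{1,3,4\}$ for $i\ne j$. For $z\in\mathbb Z_6^\Delta$, put
$$r_x(z)=\sum_ix_i(-1)^{\langle a_i,z\rangle}(1,a_i)\in\mathbb F_3^{1+\Delta},\qquad\psi_j(r)=\langle r,(1,-b_j)\rangle\in\mathbb F_3 .$$
Then, in $\mathbb F_3$,
$$
\begin{aligned}
\psi_j(r_x(z))+\psi_j(r_x(z+b_j))&=\sum_ix_i(-1)^{\langle a_i,z\rangle}\big(1-\langle a_i,b_j\rangle\big)\big(1+(-1)^{\langle a_i,b_j\rangle}\big)\\
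&=2x_j(-1)^{\langle a_j,z\rangle}.
\end{aligned}\tag{6}
$$

The letters are the triples in $\{0,1\}\times\mathbb Z_6^\Delta\times\mathbb F_3^{1+\Delta}$. The letters of $x$ are those of the form $(e,z,r_x(z))$, so $p=2\cdot6^\Delta$. A seed is a pair $(z,B)$ with $B\subseteq\mathbb F_3$. Together with the claim $(j,y)$, it accepts

- the letters $(0,z,r)$ with $\psi_j(r)\in B$, and
- the letters $(1,z+b_j,r)$ with $2y(-1)^{\langle a_j,z\rangle}-\psi_j(r)\notin B$.

Property 1 is immediate. Given $z$, only two letters of $x$ can be accepted. By (6), the two field elements tested for them coincide exactly when $y=x_j$. If they coincide, exactly one letter is accepted. If they differ, neither is accepted with probability $1/4$. ∎

### 5.2. The project network

The construction takes the following data:

- nonempty lists $\mathcal L_1,\dots,\mathcal L_H\subseteq\{0,1\}^N$, one for each *stage*;
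- a set of $\nu$ *copies* and a set $\Theta$ of *questions*;
- for each question $\theta$, copy $\mu$ and stage $i$, a sequence of $R$ claims;
- a repetition number $\ell$.

A string $x\in\mathcal L_i$ *agrees* with $(\theta,\mu)$ if all claims for stage $i$ are true for $x$.

A *word* is an $R\times\ell$ array of letters. It is a *word of $x$* if all its entries are letters of $x$. Each string has $W=p^{R\ell}$ words.

A *milestone* $g$ consists of a question $\theta(g)$ and one $R\times\ell$ array of seeds for each stage. Let $M$ be the set of all milestones. A milestone *accepts* a word at stage $i$ of copy $\mu$ if every entry is accepted by the claim for its row and the seed in its position.

Conditional on its question, a uniformly random milestone has independent seeds. Lemma 4 therefore gives the following facts, for each fixed copy and independently across stages.

- **(F1)** A fixed word is accepted with probability $1/W$.
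- **(F2)** If $x$ agrees, some word of $x$ is accepted.
- **(F3)** If $x$ does not agree, some word of $x$ is accepted with probability at most $(3/4)^\ell$.

A *station* of stage $i$ is a tuple $s=(\mu;w_1,\dots,w_{i-1};x)$ consisting of a copy, $i-1$ arbitrary words and a string $x\in\mathcal L_i$. It is realized by $W^{H-i}$ tasks in series, each with $u=W^{i-H}$. Delaying a whole station thus costs $W^{H-i}$ units of budget and adds one unit of time. Each milestone is a single task with $u=0$.

Arcs leave a station at its last task and enter it at its first task. They are defined as follows.

- For $i<H$, the station $(\mu;w_1,\dots,w_{i-1};x)$ precedes $(\mu;w_1,\dots,w_i;x')$ whenever $w_i$ is a word of $x$ and $x'\in\mathcal L_{i+1}$.
- The station $(\mu;w_1,\dots,w_{H-1};x)$ precedes milestone $g$ if, in copy $\mu$, $g$ accepts $w_1,\dots,w_{H-1}$ at their stages and some word of $x$ at stage $H$.

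We add a dummy source and sink and set
$$t=0,\qquad d^-=0,\qquad\Gamma=\nu HW^{H-1}.$$
Only milestones will carry costs. Let $L_g(\xi)\in[0,H]$ be the length of a longest path to $g$ in scenario $\xi$. The earliest schedule is an optimal repair, so
$$f(\xi,F)=\sum_{g\in M}d_g^+\,(L_g(\xi)-F_g)^+ .$$
The number of tasks satisfies
$$\log n=O\big(\max_i\log|\mathcal L_i|+\log\nu+\log|\Theta|+HR\ell\Delta\big). \tag{7}$$
All numbers have $O(\log n)$ bits, and the network can be built from the data in time polynomial in $n$ and $N$.

**Lemma 5.**

(a) *For any $x_1\in\mathcal L_1,\dots,x_H\in\mathcal L_H$ there is a scenario $\xi$ such that $L_g(\xi)=H$ whenever, for some copy $\mu$, all $x_i$ agree with $(\theta(g),\mu)$.*

(b) *Let $\Theta'\subseteq\Theta$. Suppose that for every copy $\mu$ and every choice of $T$ strings from the lists of distinct stages, there are at most $\delta|\Theta|$ questions $\theta\in\Theta'$ such that all $T$ strings agree with $(\theta,\mu)$. Then every $\xi\in\mathcal U_\Gamma$ satisfies*
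$$\frac1{|M|}\sum_{g:\ \theta(g)\in\Theta'}(L_g(\xi)-T)^+\le\nu H^2\big(\delta+(3/4)^\ell\big).$$

**Proof.** (a) In every copy, delay all stations $(\mu;w_1,\dots,w_{i-1};x_i)$ in which each $w_j$ is a word of $x_j$. This uses $\nu\sum_iW^{i-1}W^{H-i}=\Gamma$ tasks. By (F2), each milestone in question is reached by a path through $H$ delayed stations.

(b) Give a station of stage $i$ the *price* $W^{1-i}$. A station $(\mu;w_1,\dots,w_{i-1};x)$ has a path to $g$ only if $g$ accepts $w_1,\dots,w_{i-1}$ and some word of $x$ in copy $\mu$. By (F1), the words $w_1,\dots,w_{i-1}$ are all accepted with probability equal to the price, whatever the question is.

Fix a set $\mathcal S$ of stations. Let $K_g(\mathcal S)$ be the largest number of its members on a path to $g$. Call $s\in\mathcal S$ *deep* if some path ending in $s$ meets at least $T$ members of $\mathcal S$. For each deep station, fix $T$ members on one such path, independently of $g$. They belong to one copy and to distinct stages.

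Suppose that $\theta(g)\in\Theta'$ and $K_g(\mathcal S)\ge T$. Then some deep station has a path to $g$, and so do its $T$ fixed members. Hence one of the following events occurs.

1. Some deep station $s$ has a path to $g$, the question lies in $\Theta'$, and the strings of all $T$ fixed members agree. For a given $s$, this has probability at most $\delta\cdot\mathrm{price}(s)$.
2. Some $s\in\mathcal S$ has a path to $g$, although its string does not agree. For a given $s$, this has probability at most $(3/4)^\ell\,\mathrm{price}(s)$, by (F1) and (F3).

Since $K_g\le H$, a union bound gives
$$\frac1{|M|}\sum_{g:\ \theta(g)\in\Theta'}(K_g(\mathcal S)-T)^+\le H\big(\delta+(3/4)^\ell\big)\,\mathrm{price}(\mathcal S). \tag{8}$$

Now let $\xi\in\mathcal U_\Gamma$, and let $\xi_s\in[0,1]$ be the total duration of station $s$. The budget constraint yields $\sum_s\mathrm{price}(s)\,\xi_s\le\nu H$. For $\mathcal S_z=\{s:\xi_s>z\}$ we obtain
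$$\int_0^1\mathrm{price}(\mathcal S_z)\,dz\le\nu H,\qquad L_g(\xi)\le\int_0^1K_g(\mathcal S_z)\,dz .$$
The function $(\,\cdot-T)^+$ is convex and nondecreasing, so integrating (8) proves (b). ∎

To apply (b), any $T$ stages must together see almost all clauses of a formula.

**Lemma 6.** *Let $m$ and $q$ be powers of two with $q^2\le m$. In polynomial time one can find $m/q$ subsets of an $m$-element set, each of size $m/q$, such that any $T$ of them cover all but a fraction of at most $q/T$ of the elements.*

**Proof.** Let $\mathbb F$ be the field with $m/q$ elements, and let $\pi:\mathbb F\to\mathbb F_2^{\log q}$ be linear and surjective. Identify the elements with the pairs $(a,b)\in\mathbb F\times\mathbb F_2^{\log q}$. For $i\in\mathbb F$, take the set of pairs with $b=\pi(ia)$. A random element lies in each set with probability $1/q$, and these events are pairwise independent. Chebyshev's inequality gives the claim. ∎

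Given a formula with $m$ clauses and $H\le m/q$, we let stage $i$ *own* the clauses in the $i$-th of these sets. We write $V_i$ for the set of variables in these clauses.

### 5.3. The trade-off between time and ratio

The *Satisfiability Hypothesis* (Stearns and Hunt, 1990) is used in the following form: for no $\delta>0$ can 3-SAT with $s$ clauses be decided in deterministic time $2^{O(s^{1-\delta})}$.

**Theorem 2.** *Assume the Satisfiability Hypothesis, and fix $\beta\in[0,1/2]$ and $\varepsilon>0$. No deterministic algorithm with running time $n^{O((\log n)^\beta)}$ computes a baseline of ratio $(\log n)^{1-\beta-\varepsilon}$, or approximates the optimal value within this factor. This holds even if $t=0$, $d^-=0$ and $d^+\ge c$.*

**Proof.** We use the PCP theorem of Dinur (2007). There is a constant $\eta>0$ and a polynomial-time map from 3-CNF formulas with $s$ clauses to 3-CNF formulas $\varphi$ with $m\le s(\log s)^{O(1)}$ clauses, with the following property. If the input is satisfiable, so is $\varphi$. Otherwise every assignment violates at least $\eta m$ clauses of $\varphi$. By repeating literals and clauses and halving $\eta$, we may assume that each clause has exactly three variable occurrences and that $m\ge s$ is a power of two.

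*Parameters.* We may assume $\varepsilon<1/2$. Put $\beta'=\beta+\varepsilon/2$. Let $q$ be the largest power of two not exceeding $m^{\beta'/(1+\beta')}$, and let $\Lambda=m/q$. Then $q^2\le m$ and $q=\Theta(\Lambda^{\beta'})$. Choose $R,\ell=O(\log m)$ such that
$$m^3(1-\eta/7)^R\le\tfrac12,\qquad m^3\,2^R(3/4)^\ell\le\tfrac12 .$$
Let $N\le 3m$ be the number of variables, and set
$$T=\lceil7q/\eta\rceil,\qquad H=\lfloor\Lambda/(R\ell\Delta)\rfloor=\Lambda^{1-o(1)} .$$

*The instance.* The list $\mathcal L_i$ contains the assignments that satisfy the clauses owned by stage $i$ and are zero outside $V_i$. It has at most $2^{3\Lambda}$ members. If some list is empty, then $\varphi$ is unsatisfiable and we stop.

A question is a sequence of $R$ pairs, each consisting of one of the $3m$ variable occurrences and a bit. The copies are the vectors $\mu\in\{0,1\}^R$. Let the $a$-th pair have variable $j$ and bit $y$. In copy $\mu$, the $a$-th claim for stage $i$ is $(j,y\oplus\mu_a)$ if $j\in V_i$. Otherwise it is the trivially true claim $(j,0)$.

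Every milestone has $c_g=1$ and $d_g^+=H$. By (7), $\log n=O(\Lambda)$, and the instance is built in time $2^{O(\Lambda)}$. For a baseline $F$, let $\bar F$ denote its average over the milestones.

*The satisfiable case.* Restrict a satisfying assignment to the sets $V_i$. For every question there is a copy in which all claims are true. By Lemma 5(a), one scenario delays all milestones by $H$. Every baseline therefore costs at least
$$|M|\big(\bar F+H(H-\bar F)^+\big)\ge H|M| .$$
Setting $F_g=H$ for all $g$ attains $H|M|$. So $\mathrm{OPT}=H|M|$, and every baseline of ratio $\rho$ satisfies
$$\bar F\ge H-\rho. \tag{9}$$

*The unsatisfiable case.* Fix a copy and $T$ strings from distinct stages. Call a variable *free* if it lies in none of the corresponding sets $V_i$. Call it *contested* if it lies in two of them and the two strings give it different values.

By Lemma 6, at most an $\eta/7$ fraction of the clauses is owned by none of the $T$ stages. Hence at most an $\eta/7$ fraction of the occurrences is free.

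Form an assignment by giving each non-free variable its value in one of the strings whose set $V_i$ contains it, and each free variable the value $0$. This assignment satisfies every owned clause without a contested variable. So at least a $6\eta/7$ fraction of the clauses contains a contested variable, and at least a $2\eta/7$ fraction of the occurrences is contested.

Consider an occurrence with a random bit. The resulting claims are true for all $T$ strings with probability $1$ if it is free, $0$ if it is contested, and $1/2$ otherwise. For a random occurrence, the probability is thus at most $(1-\eta/7)/2$. Lemma 5(b) applies with
$$\Theta'=\Theta,\qquad\nu=2^R,\qquad\delta=2^{-R}(1-\eta/7)^R .$$
It bounds the average of $(L_g(\xi)-T)^+$ by $H^2/m^3\le1/H$ in every scenario. The baseline with $F_g=T$ for all $g$ now shows that $\mathrm{OPT}\le(T+1)|M|$. Every baseline of ratio $\rho$ therefore satisfies
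$$\bar F\le\rho\,(T+1). \tag{10}$$

*Distinguishing the cases.* For $\rho=(\log n)^{1-\beta-\varepsilon}$ and large $m$, we have
$$\rho\,(T+2)=O(\Lambda^{1-\varepsilon/2})<H .$$
So (9) and (10) distinguish the two cases. The two optimal values also differ by a factor greater than $\rho$. An algorithm as in the theorem would thus decide satisfiability in time
$$2^{O(\Lambda^{1+\beta})}=2^{O(m^{(1+\beta)/(1+\beta')})}.$$
Since $\beta'>\beta$ and $m=s^{1+o(1)}$, this contradicts the hypothesis. ∎

### 5.4. Compact formulations

**Theorem 3.** *There is an infinite family of data $(G,t,u,d^+,d^-,\Gamma)$ on which, for every fixed $\varepsilon>0$, every linear formulation in the sense of (1) with ratio at most $(\log n)^{1-\varepsilon}$ has size $n^{\Omega(\log\log n)}$.*

We use the factorization method of Yannakakis (1991), extended to approximations by Braun et al. (2015), and two further results. A *$d$-junta* is a function on $\{0,1\}^{N_0}$ that depends on at most $d$ coordinates. For $\phi\ge0$, let $\deg_+\phi$ be the least $d$ such that $\phi$ is a sum of nonnegative $d$-juntas. Let $\deg\phi$ be its degree as a multilinear polynomial.

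**(A)** (Grigoriev, 2001; Schoenebeck, 2008.) There is $\eta>0$ such that, for all large $N_0$, some 3-CNF formula with $N_0$ variables and $m=\Theta(N_0)$ clauses has the following properties. Every assignment violates at least $\eta m$ clauses. There is a linear functional $\tilde E$ with $\tilde E[1]=1$ that is nonnegative on nonnegative $\eta N_0$-juntas and that vanishes, for each clause, on the indicator of its violation.

**(B)** (Kothari et al., 2017.) There are constants $c_1,c_2>0$ and, for $b=\lceil c_2\log N_0\rceil$, a function $\chi:\{0,1\}^b\times\{0,1\}^b\to\{0,1\}$ with the following property. For every $\phi\ge0$ on $\{0,1\}^{N_0}$ with mean $1$, the matrix with entries $\phi(\chi(a_1,w_1),\dots,\chi(a_{N_0},w_{N_0}))$, indexed by $a,w\in(\{0,1\}^b)^{N_0}$, has nonnegative rank at least
$$2^{c_1b\,(\deg_+(\phi+1/N_0)-8\deg\phi)}.$$

**Proof of Theorem 3.** *The network.* Take a formula from (A). After repeating clauses and halving $\eta$, we may assume that $m$ is a power of two. Each variable now takes a value in $\{0,1\}^b$, so strings have length $N=bN_0$. Let $q=\Theta(\log^2m)$ be a power of two, and put
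$$\zeta=\frac{\eta}{12b},\qquad T=\Big\lceil\frac{6q}{\zeta}\Big\rceil,\qquad r=\Big\lceil\frac{2T\log m}{\zeta}\Big\rceil,\qquad R=3br .$$
Choose $\ell=O(R)$ with $m^22^R(3/4)^\ell\le1/2$. The numbers $T,r,R,\ell$ are polylogarithmic in $m$. Set $H=\lfloor m/(qR\ell\Delta)\rfloor=m^{1-o(1)}$. The list $\mathcal L_i$ consists of all strings that vanish on the variables outside $V_i$.

Call an $r$-tuple of clauses *good* if, for any $T$ stages, at most $\zeta r$ of its entries are owned by none of them. For fixed stages and a random tuple, Lemma 6 bounds the expected number of such entries by $\zeta r/6$. By the Chernoff bound, their number exceeds $\zeta r$ with probability at most $2^{-\zeta r}\le m^{-2T}$. A union bound over at most $m^T$ choices of stages shows that at least half of all tuples are good.

A question is a good tuple together with a value in $\{0,1\}^b$ for each of its $3r$ variable occurrences. Thus $|\Theta|\ge m^r2^{R-1}$. There is one copy. The claims for stage $i$ assert the listed values, bit by bit, for variables in $V_i$, and assert zeros for the other variables. Every milestone has $d_g^+=1$. By (7), $\log n=O(m/\log m)$. Put $M_0=2^{-R}|M|$.

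*A family of baselines.* Let $a\in(\{0,1\}^b)^{N_0}$. Read a value $y$ listed for variable $j$ as the truth value $\chi(a_j,y)$. Let $\Theta_a$ be the set of questions whose $r$ clauses are all satisfied under this reading. Define $F^a_g=T$ if $\theta(g)\in\Theta_a$, and $F_g^a=H$ for all other milestones. Set $F^a=0$ on the remaining tasks. We claim that
$$Q(F^a)\le M_0. \tag{11}$$

Fix $T$ strings from distinct stages. For each variable $j$, let $w_j$ be its value in one of the strings whose set $V_i$ contains it, or zero if there is none. Suppose all $T$ strings agree with a question in $\Theta_a$. On each entry owned by one of these stages, the question must list the values $w_j$. That clause is then satisfied by the assignment $(\chi(a_j,w_j))_j$.

At most a fraction $1-\eta+q/T\le1-\eta/2$ of the clauses is unowned or satisfied by this assignment. Values can be chosen freely only on the at most $\zeta r$ unowned entries. The number of such questions is therefore at most
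$$m^r(1-\eta/2)^r\,2^{3b\zeta r}\le m^r2^{-\eta r/4}\le m^{r-6}.$$
Lemma 5(b) applies with $\Theta'=\Theta_a$ and $\delta=2^{1-R}m^{-6}$. Since $L_g\le H$ for all other milestones, it gives (11).

*A family of costs.* For $w\in(\{0,1\}^b)^{N_0}$, let $c^w$ be the indicator vector of the $M_0$ milestones whose questions list the values of $w$. By Lemma 5(a), one scenario delays all of them by $H$. Since $F_g+(H-F_g)^+\ge H$,
$$\mathrm{OPT}(c^w)\ge HM_0. \tag{12}$$

*Factorization.* Let $K$ be a formulation of size $s$ and ratio $\rho\le(\log n)^{1-\varepsilon}$, where we may assume $\varepsilon<1$. For large $m$ we have $\rho\le m^{1-\varepsilon}$.

For every $a$, there is a point $\kappa^a\in K$ whose coordinates $\hat F^a,\hat\Omega^a$ satisfy $\hat F^a_g\le\rho F^a_g$ for $g\in M$ and $\hat\Omega^a\le\rho M_0$. Indeed, otherwise separation yields $c\ge0$ supported on $M$ and $c_0\ge0$ with
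$$\min_K\,(c^TF+c_0\Omega)>\rho\,(c^TF^a+c_0M_0).$$
Applying (1) with zero costs shows that $\Omega\ge0$ on $K$. We may therefore increase $c_0$ slightly and then scale to $c_0=1$. The inequality now contradicts (1) and (11).

Consider the matrix
$$
\begin{aligned}
Z_{a,w}&=\rho\big((c^w)^TF^a+M_0\big)-HM_0\\
&=\big[(c^w)^T\hat F^a+\hat\Omega^a-HM_0\big]+(c^w)^T(\rho F^a-\hat F^a)+(\rho M_0-\hat\Omega^a).
\end{aligned}
$$
By (1) and (12), the inequality $(c^w)^TF+\Omega\ge HM_0$ is valid for $K$. By duality, the bracket is a nonnegative combination of the constant $1$ and the $s$ slacks of $\kappa^a$, with coefficients depending only on $w$. Hence $Z$ has nonnegative rank at most $s+n+2$.

*The rank is large.* For $z\in\{0,1\}^{N_0}$, let $P(z)$ be the fraction of good tuples whose clauses are all satisfied by $z$. Then $Z_{a,w}=M_0\,\phi\big((\chi(a_j,w_j))_j\big)$, where
$$\phi(z)=\rho\big(1+H-(H-T)P(z)\big)-H .$$
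We have $\deg\phi\le3r$. Since $P\le2(1-\eta)^r<1/H$, the function $\phi$ is positive. Its mean $\bar\phi$ is at most $2\rho H$.

Fix a tuple. The indicator that all its clauses are satisfied, plus the indicators of their individual violations, minus $1$, is a nonnegative $3r$-junta. So (A) gives $\tilde E[P]\ge1$. For large $m$, it follows that
$$\tilde E[\phi]\le\rho(1+T)-H\le-\frac H2,\qquad\tilde E\Big[\frac{\phi}{\bar\phi}+\frac1{N_0}\Big]\le-\frac1{4\rho}+\frac1{N_0}<0 .$$
Thus $\deg_+(\phi/\bar\phi+1/N_0)>\eta N_0$, and (B) yields $s+n+2\ge2^{\Omega(m)}$. Since $\log n=O(m/\log m)$, we conclude that $s\ge n^{\Omega(\log m)}\ge n^{\Omega(\log\log n)}$. ∎

## 6. Conclusion

A single linear program of polynomial size gives a logarithmic guarantee for the $\Gamma$-robust two-stage project scheduling problem. The exponent of the logarithm is optimal for polynomial-time algorithms under the Satisfiability Hypothesis, and unconditionally for polynomial-size linear formulations in the sense of (1). Under the hypothesis, we also determined the optimal exponent for the running times $n^{O((\log n)^\beta)}$ with $\beta\le1/2$. Theorem 2 carries over to the resource-constrained problem, which contains ours as a special case. Theorem 1 applies to it once the resource conflicts have been resolved by additional arcs.

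The bounds leave a factor $(\log n)^{o(1)}$ open, and Theorem 3 does not cover semidefinite formulations. We have neither optimized the constants in Theorem 1 nor tested the algorithm computationally. The hard instances have zero nominal durations and a very special structure, so better guarantees may hold for the networks that arise in applications.
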